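# Fractional Fisher Indices: the Universality Classes of Non-Linear Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a rank-one matrix observed through an entrywise channel that need not be smooth. For smooth channels, Mergny, Ko, Krzakala and Zdeborová showed that an integer Fisher index $k_F$ governs the problem, which reduces to a spiked Wigner model with signal $\mathbf x^{k_F}$. We determine which other indices and limits occur. Under equicontinuity and a Lindeberg condition, the mutual information converges for all priors if and only if a two-point Fisher kernel converges. The universality classes are exactly the continuous self-similar covariance kernels, of any real index $\kappa>0$. For sign-symmetric kernels we prove a replica formula over the complex Hadamard powers of the signal. Outside a countable set of signal strengths its maximizer is unique and gives the minimal mean squared error (MMSE). A polynomial-time algorithm approaches the least fixed point of state evolution. For example, the absolute value of a rank-one matrix plus Laplace noise has index $3/2$ and a limit of infinite rank.

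## 1 Introduction and Related Work

A basic problem of high-dimensional inference is to recover $\mathbf x\in\mathbb R^N$, with i.i.d. coordinates of law $\pi$, from conditionally independent observations
$$Y_{ij}\sim P_{\varepsilon_Nx_ix_j},\qquad i<j,\tag{1.1}$$
where $(P_w)_{w\in\mathbb R}$ is a fixed channel. If the channel is smooth with non-zero Fisher information at $w=0$, the critical scale is $\varepsilon_N=N^{-1/2}$. The problem is then equivalent to the spiked Wigner model [2, 3], whose limit is known [4].

Mergny, Ko, Krzakala and Zdeborová [1] treated smooth channels whose first non-vanishing derivative has order $k_F$. The scale becomes $N^{-1/(2k_F)}$ and the effective signal is the Hadamard power $\mathbf x^{k_F}$. One entrywise function of the data, the Fisher matrix, carries the relevant information.

The index $k_F$ is an integer because it counts derivatives. *Must the true index be an integer, and if it is not, what replaces $\mathbf x^{k_F}$?*

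The question already arises for the example $Y=|Z+w|$ of [1], once the Gaussian noise $Z$ is replaced by Laplace noise. The output density is $e^{-y}\cosh w$ for $y>|w|$. Every derivative of the log-likelihood at $w=0$ is therefore independent of $y$, and all the Fisher matrices are constant. The information sits in the rare entries with $y\le |w|$, and the smoothness assumed in [1] fails at $y=|w|$.

We show that this channel has index $3/2$. Its critical scale is $N^{-1/3}$, well below the scale $N^{-1/4}$ of Gaussian noise. The limit is not the spiked Wigner model with signal $|\mathbf x|^{3/2}$. It is a continuum of spiked matrices, one for each complex power $|\mathbf x|^{3/2+i\theta}$, with signal-to-noise density
$$\mu(d\theta)=\frac{d\theta}{2\pi(\theta^2+\frac14)(\theta^2+\frac94)}.\tag{1.2}$$

**Main Contributions —** We replace the Taylor expansion of the channel by a two-point *Fisher kernel*, defined without derivatives. On the **information-theoretic side**:

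1. We give a necessary and sufficient condition for the mutual information to converge, and classify all limits (Theorem 3.1). Distinct kernels give distinct limits, and every index $\kappa>0$ occurs.
2. We compute the classes of $Z+w$ and $|Z+w|$ for noise of density proportional to $e^{-|z|^\alpha}$ (Theorem 3.2). The index varies continuously with $\alpha$. The prior needs only a moment of order $2\kappa$. For $\alpha=2$ this removes the boundedness assumption that [1] proposed to relax.
3. For sign-symmetric kernels we prove a replica formula whose order parameter is a function on the characters of $\mathbb R^\times$. Its maximizer is unique for all but countably many signal strengths (Theorem 3.3).
4. We deduce the MMSE (Theorem 3.4). In the Laplace example this covers every square-integrable function of $|x_ix_j|$.

On the **algorithmic side**, no fixed square-integrable entrywise transformation has a spike in its mean at the critical scale of the fractional examples. We give a message-passing algorithm that combines several $N$-dependent Fisher matrices. It approaches the MMSE whenever state evolution has one fixed point (Theorem 3.6).

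**Further Related works —** Free energies of finite-rank *Gaussian* models were computed by Reeves [6] and by Chen, Mourrat and Xia [5]. The theorem of [5] is our main external input. Rossetti and Reeves [7] extended these formulas to non-linear interactions in Gaussian noise, and the Gaussian case of our Proposition B.1 is an operator form of their result. Yang, Wee and Fan [8] treated multi-channel models over compact groups. The componentwise MMSE statements in [7, 8] require generic side information or generic strengths of individual channels. Here only one global strength can be varied, and a lattice argument in the manner of Topkis [9] shows that this suffices. Spectral methods for entrywise transformations are studied in [10, 11, 12], at integer indices.

For one parameter and i.i.d. samples, it is classical that a cusp in the noise density leads to fractional Brownian motion [13, 14]. The self-similarity of scaling limits is due to Lamperti [15] and, for statistical experiments, to Strasser [16]. Theorem 3.1(b) uses that argument. Self-avoiding cavity iterations like ours were analysed for spin glasses by Chen and Tang [17]. To our knowledge, neither the classification nor the limits for fractional channels with general priors were known.

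## 2 Model and Assumptions

### 2.1 Notations

We write $D$ for relative entropy and $\mathbb E_0$ for expectation under $P_0$. For $t\ge-1$, let $\Lambda(t)=(1+t)\log(1+t)-t$. The letter $G$ denotes white noise on a real separable Hilbert space, meaning i.i.d. standard Gaussian coordinates in an orthonormal basis. The law of $x_1x_2$ is $\nu$.

### 2.2 Structure of the Model

The $P_w$ are laws on a standard Borel space, with jointly measurable densities $L_w=dP_w/dP_0$. Thus $D(P_w\|P_0)=\mathbb E_0\Lambda(L_w-1)$. The data follow (1.1), with $\varepsilon_N>0$ and $Y_{ji}=Y_{ij}$. The mutual information and the free energy are
$$I_N=\frac1NI(\mathbf x;\mathbf Y),\qquad F_N=\frac1ND\big(\mathrm{Law}(\mathbf Y)\,\big\|\,P_0^{\otimes\binom N2}\big).$$
They satisfy
$$I_N+F_N=\tfrac{N-1}2\,\mathbb E\,D(P_{\varepsilon_Nx_1x_2}\|P_0).\tag{2.1}$$

### 2.3 Definitions

The *score at $w$* is $s_w=\min(L_w-1,1)\in[-1,1]$. The *Fisher kernel* is
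$$K_N(u,v)=N\,\mathbb E_0[s_{\varepsilon_Nu}\,s_{\varepsilon_Nv}].$$

### 2.4 Assumptions

**Hypothesis 2.1 (Channel).** For all $R,\tau>0$:

(a) $\displaystyle\lim_{\delta\to0}\limsup_N\sup_{|u|,|v|\le R,\ |u-v|\le\delta}N\,\mathbb E_0(s_{\varepsilon_Nu}-s_{\varepsilon_Nv})^2=0$;

(b) $\displaystyle\lim_N\sup_{|u|\le R}N\,\mathbb E_0\big[\Lambda(L_{\varepsilon_Nu}-1);\,|L_{\varepsilon_Nu}-1|>\tau\big]=0$.

Part (a) bounds $K_N$ on compact sets, since $s_0=0$. Part (b) is a Lindeberg condition. It excludes noise densities with jumps, which we do not treat.

**Hypothesis 2.2 (Prior).** $\displaystyle\lim_{R\to\infty}\limsup_N N\,\mathbb E\big[D(P_{\varepsilon_Nx_1x_2}\|P_0);\,|x_1x_2|>R\big]=0$.

Every compactly supported prior satisfies this.

### 2.5 Examples

Since $\Lambda(t)\le t^2$, Hypothesis 2.1 holds and $K_N\to K$ whenever $K$ is continuous and, locally uniformly,
$$N\mathbb E_0[(L_{\varepsilon_Nu}-1)(L_{\varepsilon_Nv}-1)]\to K(u,v),\qquad N\mathbb E_0[(L_{\varepsilon_Nu}-1)^2;|L_{\varepsilon_Nu}-1|>\tau]\to0\tag{2.2}$$
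for every $\tau>0$.

**Smooth channels —** Suppose $(L_w-1)/w^{k}$ converges in $L^2(P_0)$, as $w\to0$, to a function of squared norm $1/\Delta>0$. Then (2.2) holds with $\varepsilon_N=N^{-1/(2k)}$ and $K(u,v)=(uv)^k/\Delta$. These are the classes found in [1].

**Exponential-power noise —** Let $Z$ have density $p(z)=c_\alpha e^{-|z|^\alpha}$, with $0<\alpha\le2$. We consider the *additive* channel $Y=Z+w$, for which we set $k=1$, and the *folded* channel $Y=|Z+w|$, for which we set $k=2$.

## 3 Main results

### 3.1 Classification of the Limits and the Fisher Spectrum

**Theorem 3.1 (Classification).** Under Hypothesis 2.1, the following are equivalent:

- (i) $I_N$ converges for every prior with at most three atoms;
- (ii) $I_N$ converges for every prior satisfying Hypothesis 2.2;
- (iii) $K_N$ converges locally uniformly to a kernel $K$, necessarily continuous and positive semidefinite.

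Moreover:

(a) The limits in (ii) depend on the channel only through $K$, and the limits in (i) determine $K$.

(b) If $K\ne0$, there is $\kappa>0$ such that $\varepsilon_N=N^{-1/(2\kappa)+o(1)}$ and
$$K(cu,cv)=c^{2\kappa}K(u,v)\qquad\text{for all }c>0.\tag{3.1}$$

(c) Every continuous positive semidefinite kernel satisfying (3.1) for some $\kappa>0$ arises from a channel.

*Proof.* See Appendix B, where Proposition B.1 also gives the limit for every $K$. ∎

We call $\kappa$ the *Fisher index*. We call $K$ *balanced* if $K(-u,-v)=K(u,v)$. This holds for all smooth channels, all even channels and both families of Section 2.5. It fails for $Y=G+\max(w,0)$.

If $K$ is balanced, $|uv|^{-\kappa}K(u,v)$ is a continuous positive definite function of $u/v\in\mathbb R^\times$. Identify $\Xi=\{0,1\}\times\mathbb R$ with the multiplicative functions
$$\chi_{\sigma,\theta}(u)=\operatorname{sgn}(u)^\sigma|u|^{\kappa+i\theta},\qquad\chi_{\sigma,\theta}(0)=0.$$
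By Bochner's theorem, there is a unique finite measure $\mu$ on $\Xi$, the *Fisher spectrum*, such that
$$K(u,v)=\int_\Xi\chi(u)\overline{\chi(v)}\,\mu(d\chi).\tag{3.2}$$
For a smooth channel, $\mu$ is one atom of mass $1/\Delta$ at $\chi(u)=u^k$.

**Theorem 3.2 (Exponential-Power Noise).** Both channels of Section 2.5 satisfy Hypothesis 2.1 and (iii) at the scales below, with index $\kappa=\min(k,\alpha+\frac12)$. Hypothesis 2.2 holds at every constant multiple of these scales if $\mathbb E|x|^{2\kappa}<\infty$.

(a) If $\alpha+\frac12<k$, take $\varepsilon_N=N^{-1/(2\alpha+1)}$. With $z=\kappa+i\theta$,
$$\mu(\sigma,d\theta)=\frac{2c_\alpha}{\pi^2}\,\Gamma(1+\alpha)^2\sin^2\frac{\pi\alpha}2\ \Big|\Gamma(-z)\cos\frac{\pi(z-\sigma)}2\Big|^2d\theta.\tag{3.3}$$
Here $\sigma\in\{0,1\}$ for the additive channel, and only $\sigma=0$ is present for the folded one. Furthermore, $\int f\,dP_w-\int f\,dP_0=o(|w|^\kappa)$ for every fixed $f\in L^2(P_0)$.

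(b) If $\alpha+\frac12\ge k$, then $K$ is a positive multiple of $(uv)^k$. The scale is $N^{-1/(2k)}$, or $(N\log N)^{-1/(2k)}$ in case of equality.

*Proof.* See Appendix E. ∎

For the folded Laplace channel, (3.3) is (1.2), and $K(u,v)=\int_0^\infty(|u|-t)_+(|v|-t)_+\,dt$ is the covariance of integrated Brownian motion. The folded channel with $\alpha=\frac12$ has $\kappa=1$ but a continuous spectrum, so the index alone does not determine the class.

For a bounded prior, the last claim of (a) shows that the conditional mean of the matrix $(f(Y_{ij})-\mathbb E_0f)/\sqrt N$ has vanishing Frobenius norm. No fixed $f$ can therefore play the role of the Fisher matrix.

### 3.2 Information-Theoretic Limit: Free Energy and MMSE

For the rest of Section 3, assume Hypothesis 2.1 and that $K_N\to K\ne0$ with $K$ balanced. Generate the data at scale $\gamma\varepsilon_N$, where $\gamma>0$, and assume Hypothesis 2.2 at that scale. This multiplies $K$ by $\lambda=\gamma^{2\kappa}$. The moment $m=\mathbb E|x|^{2\kappa}$ is finite by Lemma A.1.

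Regard $\mathcal H=L^2(\mu;\mathbb C)$ as a real Hilbert space. For measurable $q:\Xi\to[0,m]$, consider the observation of a single $x\sim\pi$ given by
$$T_q=\big(\sqrt{\lambda q(\chi)}\,\chi(x)\big)_{\chi\in\Xi}+G.$$
Define the replica functional and the state evolution map by
$$\mathcal F_\lambda(q)=D(\mathrm{Law}(T_q)\|\mathrm{Law}(G))-\frac\lambda4\int q^2d\mu,\qquad \mathsf{SE}(q)(\chi)=\mathbb E\big|\mathbb E[\chi(x)\mid T_q]\big|^2.$$
Functions $q$ are identified $\mu$-almost everywhere.

**Theorem 3.3 (Replica Formula).** We have
$$\lim_NF_N=\max_q\mathcal F_\lambda(q),\qquad\lim_NI_N=\frac\lambda4m^2\mu(\Xi)-\max_q\mathcal F_\lambda(q).$$
Every maximizer satisfies $q=\mathsf{SE}(q)$. The maximum is convex in $\lambda$. Outside the countable set $\mathcal D$ where it is not differentiable, the maximizer $q_\star$ is unique.

*Proof.* See Appendix C.1. ∎

When $\mu$ is the single atom of a smooth channel, this is the spiked Wigner formula for $\mathbf x^k$.

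For $f\in L^2(\nu)$, let
$$\mathrm{MMSE}_N(f)=\mathbb E\big|f(x_1x_2)-\mathbb E[f(x_1x_2)\mid\mathbf Y]\big|^2.$$
Define $\mathrm{mmse}(f;q)$ in the same way, with $\mathbf Y$ replaced by independent observations $T_q$ of $x_1$ and of $x_2$. Let $\mathcal S$ be the closed span in $L^2(\nu)$ of the constants and $\operatorname{supp}\mu$.

**Theorem 3.4 (MMSE).** Let $\lambda\notin\mathcal D$. Then $\liminf_N\mathrm{MMSE}_N(f)\ge\mathrm{mmse}(f;q_\star)$ for every $f\in L^2(\nu)$, and
$$\lim_N\mathrm{MMSE}_N(f)=\mathrm{mmse}(f;q_\star)\qquad\text{for }f\in\mathcal S.$$
In Theorem 3.2(a), $\mathcal S$ is all of $L^2(\nu)$ for the additive channel, and consists of all even functions for the folded one.

*Proof.* See Appendix C.2. ∎

The natural extrapolation of [1] to fractional indices is wrong for essentially every prior.

**Corollary 3.5.** Suppose that $\mu$ has no atoms and is carried by $\{\sigma=0\}$, as for the folded Laplace channel. Suppose that $|x|$ is not a.s. constant on $\{x\neq0\}$. Then, for every $\lambda>0$, $\lim I_N$ strictly exceeds the limiting mutual information of the spiked Wigner model with signal $|\mathbf x|^\kappa$ and inverse noise variance $\lambda\mu(\Xi)$.

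*Proof.* See Appendix C.3. ∎

### 3.3 Algorithmic Limit: Message Passing with Several Fisher Matrices

Given points $u_1,\dots,u_r$, which may depend on the step $t$, form the Fisher matrices $S^a_{ij}=s_{\gamma\varepsilon_Nu_a}(Y_{ij})$ and write $S_{ij}=(S_{ij}^a)_{a\le r}$. Let $\eta_t$ be bounded Lipschitz vector-valued functions. For $A\subset[N]$ and $i\notin A$, set
$$h_i^{0,A}=0,\qquad h_i^{t+1,A}=\sum_{j\notin A\cup\{i\}}S_{ij}\otimes\eta_t\big(h_j^{t,A\cup\{i\}}\big).\tag{3.4}$$
Computing all $h_i^{t,\emptyset}$ takes $O(N^{t+1})$ arithmetic operations and function evaluations.

**Theorem 3.6 (State Evolution).** Let $\pi$ have compact support. The iterates $q_0=0$, $q_{t+1}=\mathsf{SE}(q_t)$ increase to the least fixed point $q_{\rm alg}$. For each real $f\in L^2(\nu)$ and $\delta>0$, one can choose $t$, the points, the denoisers and a bounded Lipschitz function $\hat f$, all independent of $N$, so that
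$$\limsup_N\mathbb E\big|f(x_1x_2)-\hat f(h_1^{t,\emptyset},h_2^{t,\emptyset})\big|^2\le\mathrm{mmse}(f;q_{\rm alg})+\delta.$$

*Proof.* See Appendix D. ∎

If $\lambda\notin\mathcal D$ and the fixed point is unique, the algorithm thus comes arbitrarily close to the MMSE. The exponent of its running time depends on $\delta$. It also does not break symmetries: for a symmetric prior, $q_{\rm alg}$ vanishes on the odd characters.

## Appendix A. One Entry and One Coordinate

### A.1 The Information Carried by One Entry

Everything in this subsection also holds along subsequences of $N$.

**Lemma A.1.** Assume Hypotheses 2.1 and 2.2, and let $K_N\to K$ locally uniformly. Write $K(u,v)=\langle\phi(u),\phi(v)\rangle$ with $\phi:\mathbb R\to\ell^2$ continuous, and put $w=x_1x_2$. Then $\mathbb E\|\phi(w)\|^2<\infty$ and
$$\sup_T\ \mathbb E\Big|N\,D\big(\mathbb E[P_{\varepsilon_Nw}\mid T]\,\big\|\,P_0\big)-\tfrac12\big\|\mathbb E[\phi(w)\mid T]\big\|^2\Big|\to0,\tag{A.1}$$
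where $T$ ranges over all random variables jointly distributed with $(x_1,x_2)$.

*Proof.* We have $s_u^2\le3\Lambda(L_u-1)$, so Fatou's lemma and Hypothesis 2.2 give the moment bound.

We use two elementary inequalities. The first is $|\Lambda(t)-t^2/2|\le|t|^3$. The second, of Brezis–Lieb type, says that for every $\tau>0$,
$$|\Lambda(a+b)-\Lambda(a)|\le\tau\Lambda(a)+C_\tau\Lambda(b)\qquad(|a|\le1,\ b\ge-1,\ a+b\ge-1).\tag{A.2}$$
If $|b|\le\delta|a|$ with $\delta$ small, this follows because $\Lambda(t)/t^2$ is positive and uniformly continuous on $[-1,2]$. Otherwise both $\Lambda(a)$ and $\Lambda(a+b)$ are at most $C_\delta\Lambda(b)$, because $\Lambda(t)\asymp|t|\log(1+|t|)$.

Fix $R$. Set $a=s_{\varepsilon_Nw}\mathbf 1_{|w|\le R}$ and $b=L_{\varepsilon_Nw}-1-a$. Let $\bar a,\bar b$ be their conditional means given $T$, which are functions of the output $y$. The relative entropy in (A.1) is $\mathbb E_0\Lambda(\bar a+\bar b)$.

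Splitting according to whether $|L-1|\le\tau$, Hypothesis 2.1 gives
$$\sup_{|u|\le R}N\mathbb E_0|s_{\varepsilon_Nu}|^3\to0.\tag{A.3}$$
By Jensen's inequality and the convergence of $K_N$, it follows that, uniformly in $T$,
$$N\mathbb E_0\Lambda(\bar a)=\tfrac N2\mathbb E_0\bar a^2+o(1)=\tfrac12\big\|\mathbb E[\phi(w)\mathbf 1_{|w|\le R}\mid T]\big\|^2+o(1).$$
On $\{|w|\le R\}$ we have $b=(L_{\varepsilon_Nw}-2)_+$. Jensen's inequality and Hypothesis 2.1(b) therefore give
$$N\,\mathbb E\,\mathbb E_0\Lambda(\bar b)\le N\,\mathbb E[D(P_{\varepsilon_Nw}\|P_0);|w|>R]+o(1).$$
Apply (A.2), and let $N\to\infty$, then $R\to\infty$, then $\tau\to0$. ∎

An *array* is a family of observations indexed by $i<j$, independent given $\mathbf x$, with laws $P^N_{x_i,x_j}$ and a reference law $P^N_\circ$. Let $\Phi\in L^2(\pi^{\otimes2};\ell^2)$ be symmetric. We say the array *has features $\Phi$* if (A.1) holds with $P^N_{x_1,x_2}$, $P_\circ^N$ and $\Phi(x_1,x_2)$ in place of $P_{\varepsilon_Nw}$, $P_0$ and $\phi(w)$. We use three instances.

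- The data $\mathbf Y$ have features $\phi(x_1x_2)$, by Lemma A.1.
- For bounded finite-dimensional $\Phi$, the Gaussian array $N^{-1/2}\Phi(x_i,x_j)+G_{ij}$ has features $\Phi$. Indeed, its likelihood ratio is $1+N^{-1/2}\langle\Phi,y\rangle+O(1/N)$ in $L^3$, uniformly, and $|\Lambda(t)-t^2/2|\le|t|^3$.
- Erasing each entry independently with probability $t$, also under the reference law, turns features $\Phi$ into $\sqrt{1-t}\,\Phi$.

The free energy of several conditionally independent arrays is $1/N$ times their relative entropy with respect to the product of the reference laws. By the chain rule, appending the entry $(i,j)$ to a collection $T$ of other entries raises the free energy by
$$\frac1{2N^2}\Big(\mathbb E\big\|\mathbb E[\Phi(x_i,x_j)\mid T]\big\|^2+o(1)\Big),\tag{A.4}$$
uniformly in $T$.

Now replace an array with features $\Phi$ by one with features $\Phi'$, one entry at a time. If $T_{ij}$ denotes all other entries present when $(i,j)$ is replaced, then
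$$F_N-F_N'=\frac1{2N^2}\sum_{i<j}\mathbb E\Big[\|\mathbb E[\Phi(x_i,x_j)|T_{ij}]\|^2-\|\mathbb E[\Phi'(x_i,x_j)|T_{ij}]\|^2\Big]+o(1).\tag{A.5}$$
In particular, with $L^2$ norms,
$$\limsup_N|F_N-F_N'|\le\tfrac14\|\Phi-\Phi'\|\,(\|\Phi\|+\|\Phi'\|).\tag{A.6}$$

### A.2 Gaussian Observations of One Coordinate

Let $g$ be a square-integrable Hilbert-valued function of $x\sim\pi$. Let $\Sigma$ be the positive trace-class operator on $L^2(\pi)$ with kernel $\langle g(x),g(x')\rangle$. Up to an isometry and independent noise, the observation $T=g(x)+G$ depends only on $\Sigma$. Combining conditionally independent observations adds their operators. Define
$$\Psi(\Sigma)=D(\mathrm{Law}(T)\|\mathrm{Law}(G))=\tfrac12\operatorname{Tr}\Sigma-I(x;T),\qquad\langle f,\mathsf Q(\Sigma)f\rangle=\mathbb E|\mathbb E[f(x)|T]|^2.$$
The operator $\mathsf Q(\Sigma)$ lies in $\mathcal Q=\{Q:0\le Q\le\mathrm{Id}\}$, which is compact and metrizable in the weak operator topology.

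We use the following result of Chen, Mourrat and Xia [5, Theorem 1.1, Lemmas 2.1 and 2.3, Eq. (2.2)].

**Theorem A.2 ([5]).** Let $X_i$ be i.i.d. bounded vectors in $\mathbb R^n$. For a matrix $\Sigma\succeq0$, let $\psi(\Sigma)$ be the relative entropy of $T=\Sigma^{1/2}X_1+G$ with respect to $G$. Then $\psi$ is convex and $C^1$, with gradient $\frac12\mathbb E[\mathbb E[X_1|T]\mathbb E[X_1|T]^\top]$. For finitely many symmetric matrices $A_a$, the free energy of $(N^{-1/2}X_i^\top A_aX_j+G^a_{ij})_{a,\,i<j}$ converges to
$$\sup_{Q\succeq0}\inf_{\Sigma\succeq0}\Big\{\psi(\Sigma)-\tfrac12\operatorname{Tr}\Sigma Q+\tfrac14\sum_a\operatorname{Tr}(A_aQA_aQ)\Big\}.$$

In [5] all ordered pairs are observed. With $t=1/4$ there, the two observations of a pair are equivalent to one of ours, and the diagonal contributes $O(1/N)$.

**Lemma A.3.** For positive trace-class operators $\Sigma,\Sigma'$:

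(a) Both $\mathsf Q(\Sigma)$ and $\Psi(\Sigma+\Sigma')-\Psi(\Sigma)$ are non-decreasing in $\Sigma$.

(b) The maps $\Psi$ and $\mathsf Q$ are continuous for the trace norm, with the weak topology on $\mathcal Q$.

(c) $\Psi(\Sigma')\ge\Psi(\Sigma)+\frac12\operatorname{Tr}[(\Sigma'-\Sigma)\mathsf Q(\Sigma)]$.

*Proof.* Let $T,T'$ be conditionally independent observations with operators $\Sigma,\Sigma'$. Then
$$\Psi(\Sigma+\Sigma')-\Psi(\Sigma)=\tfrac12\operatorname{Tr}\Sigma'-I(x;T'\mid T).$$
The last term lies in $[0,\frac12\operatorname{Tr}\Sigma']$ and decreases when another conditionally independent observation is added to $T$. Together with Jensen's inequality for $\mathsf Q$, this proves (a).

For bounded real $f$, Pinsker's inequality gives
$$\langle f,(\mathsf Q(\Sigma+\Sigma')-\mathsf Q(\Sigma))f\rangle=\mathbb E\big(\mathbb E[f|T,T']-\mathbb E[f|T]\big)^2\le\|f\|_\infty^2\operatorname{Tr}\Sigma'.$$
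Comparing two operators $\Sigma_1,\Sigma_2$ with their common upper bound $\Sigma_1+(\Sigma_2-\Sigma_1)_+$ proves (b).

Theorem A.2 gives (c) when both operators have range in a finite-dimensional space of bounded functions. Such operators are dense, so (b) concludes. ∎

Set $\Psi^*(Q)=\sup_\Sigma\{\frac12\operatorname{Tr}\Sigma Q-\Psi(\Sigma)\}$, which is lower semicontinuous on $\mathcal Q$. By (c),
$$\Psi(\Sigma)=\max_{Q\in\mathcal Q}\{\tfrac12\operatorname{Tr}\Sigma Q-\Psi^*(Q)\},\quad\text{attained at }Q=\mathsf Q(\Sigma).\tag{A.7}$$
Moreover,
$$\text{every maximizer }Q\text{ in (A.7) satisfies }Q\le\mathsf Q(\Sigma).\tag{A.8}$$
To see this, put $\Sigma_t=\Sigma+t\,f\otimes f$ for real $f\in L^2(\pi)$. The definition of $\Psi^*$ and (c) give
$$\tfrac t2\langle f,Qf\rangle\le\Psi(\Sigma_t)-\Psi(\Sigma)\le\tfrac t2\langle f,\mathsf Q(\Sigma_t)f\rangle.$$
Divide by $t$ and let $t\downarrow0$.

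## Appendix B. Proof of the Classification (Theorem 3.1)

### B.1 The Limit for General Features

For features $\Phi=(\Phi_a)$, put $\mathcal E_\Phi(Q)=\sum_a\langle\Phi_a,(Q\otimes Q)\Phi_a\rangle$. Its square root is $1$-Lipschitz in $\Phi$. By approximation with finite tensors, it is continuous in $Q$. It is also non-decreasing in $Q$.

**Proposition B.1.** The free energy of an array with features $\Phi$ converges to
$$\mathsf F(\Phi)=\max_{Q\in\mathcal Q}\{\tfrac14\mathcal E_\Phi(Q)-\Psi^*(Q)\}.$$
The same holds for two conditionally independent arrays, with $\Phi$ the direct sum of their features.

*Proof.* Let $V_n\subset L^2(\pi)$ be increasing finite-dimensional spaces of bounded functions, with dense union. By (A.6) and the continuity of $\mathsf F$, it suffices to treat one Gaussian array with finitely many symmetric components in $V_{n_0}\otimes V_{n_0}$.

For any $n\ge n_0$, apply Theorem A.2 with $X_i$ an orthonormal basis of $V_n$ evaluated at $x_i$. Since $\Psi(\Sigma)\le\frac12\operatorname{Tr}\Sigma$, the infimum there is $-\infty$ unless $Q\le\mathrm{Id}$. The limit thus equals
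$$\max_{\mathcal Q}\{\tfrac14\mathcal E_\Phi-\Psi_n^*\},$$
where $\Psi_n^*$ is defined like $\Psi^*$ using only operators with range in $V_n$. By Lemma A.3(b), $\Psi_n^*\uparrow\Psi^*$. For a decreasing sequence of upper semicontinuous functions on a compact set, the maxima converge to the maximum of the limit. ∎

By (2.1) and Lemma A.1 with $T=w$, condition (iii) implies
$$I_N\to\mathsf I(K,\pi):=\tfrac14\mathbb EK(w,w)-\mathsf F(\phi(x_1x_2)).\tag{B.1}$$
This proves (iii)⇒(ii) and the first half of (a). The implication (ii)⇒(i) is immediate.

### B.2 Three Atoms Determine the Kernel

**Lemma B.2.** Let $K,K'$ be continuous positive semidefinite kernels with $K(0,0)=K'(0,0)=0$. If $\mathsf I(K,\pi)=\mathsf I(K',\pi)$ for all priors with at most three atoms, then $K=K'$.

*Proof.* Put $d(u,v)=\|\phi(u)-\phi(v)\|^2$, and define $d'$ likewise. Since $\phi(0)=\phi'(0)=0$, it suffices to prove $d=d'$.

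Fix such a prior and apply (A.5) to the two Gaussian arrays. Let $\rho_{ij}$ be the law of $x_ix_j$ given $T_{ij}$. The variance of $\phi$ under a discrete law $\rho$ is $\sum_{u<v}\rho(u)\rho(v)d(u,v)$. Hence
$$\frac1{N^2}\sum_{i<j}\sum_{u<v}(d-d')(u,v)\,\mathbb E[\rho_{ij}(u)\rho_{ij}(v)]\to0.\tag{B.2}$$

Let $\ell_{\mathbf a}$ be the density of $T_{ij}$ given $(x_i,x_j)=\mathbf a$, and let $\ell$ be its marginal density. Given the other coordinates of $\mathbf x$, changing $\mathbf a$ shifts the Gaussian mean in at most $2N$ entries, each by $O(N^{-1/2})$. The squared shift is therefore at most a constant $C$, which depends on the atoms but not on their weights.

Averaging over the other coordinates, joint convexity and concavity give
$$\int\ell_{\mathbf a}^2/\ell_{\mathbf b}\le e^C,\qquad\int\sqrt{\ell_{\mathbf a}\ell_{\mathbf b}}\ge e^{-C/8}.$$
By convexity, also $\int\ell_{\mathbf a}^2/\ell\le e^C$. Two applications of Cauchy–Schwarz yield $e^{-C}\le\int\ell_{\mathbf a}\ell_{\mathbf b}/\ell\le e^C$. By Bayes' rule, $\mathbb E[\rho_{ij}(u)\rho_{ij}(v)]$ is thus within a factor $e^C$ of $\nu(u)\nu(v)$. Passing to a subsequence in (B.2),
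$$\sum_{u<v}c_{uv}\,\nu(u)\nu(v)\,(d-d')(u,v)=0\qquad\text{for some }c_{uv}\in[e^{-C},e^C].\tag{B.3}$$

Let $u>0$ and $v\ne u$. Take $\pi=(1-\tau)\delta_{\sqrt u}+\tau\delta_{v/\sqrt u}$. Then $\nu(u)\nu(v)\asymp\tau$, while any third value of $x_1x_2$ has probability $\tau^2$. Letting $\tau\to0$ in (B.3) gives $d(u,v)=d'(u,v)$.

If $u\neq v$ are both non-positive, take $\pi$ uniform on $\{1,u,v\}$. The only non-positive values of $x_1x_2$ are $u$ and $v$. By the previous case, only the term $\{u,v\}$ remains in (B.3), so $d(u,v)=d'(u,v)$ again. ∎

By Hypothesis 2.1(a) and the Arzelà–Ascoli argument, every subsequence of $K_N$ has a further subsequence converging locally uniformly to a continuous kernel. Along it, (B.1) holds. Under (i), Lemma B.2 shows that all these kernels coincide. This proves (i)⇒(iii) and completes (a).

### B.3 Self-Similarity and Realization

Let $K\ne0$ and $t>0$. Put $M=\lceil tN\rceil$ and $c_N=\varepsilon_N/\varepsilon_M$. Then
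$$K_N(u,v)=\tfrac NM\,K_M(c_Nu,c_Nv).$$
A subsequence with $c_N\to0$ would force $K=0$. So would one with $c_N\to\infty$, by evaluating at $(u,v)/c_N$. Every limit point $c$ therefore lies in $(0,\infty)$ and satisfies $K(cu,cv)=tK(u,v)$.

This $c=c(t)$ is unique, because invariance of $K$ under a non-trivial dilation forces $K=0$ by continuity at the origin. Hence $c(st)=c(s)c(t)$. Local boundedness of $K$ gives $c(t)>1$ for $t>1$. Thus $c(t)=t^{1/(2\kappa)}$ for some $\kappa>0$, which is (3.1). Iterating $\varepsilon_N/\varepsilon_{\lceil N/2\rceil}\to2^{-1/(2\kappa)}$ gives the exponent of $\varepsilon_N$. This proves (b).

For (c), let $P_w$ be the law of $\phi(w)+G$, and take $\varepsilon_N=N^{-1/(2\kappa)}$. In $L^4(P_0)$,
$$L_w-1=\langle\phi(w),G\rangle+O(|w|^{2\kappa})\qquad(w\to0).$$
Together with (3.1), this gives (2.2). ∎

## Appendix C. Proof of the Replica Formula and of the MMSE

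### C.1 Proof of Theorem 3.3

By (3.2), the data have features $\Phi(x,x')=\sqrt\lambda\,(\chi(x)\chi(x'))_\chi\in\mathcal H$. For $Q\in\mathcal Q$, put $q_Q(\chi)=\langle\chi,Q\chi\rangle\in[0,m]$, using the Hermitian inner product. Let $\Sigma_q$ be the operator of $T_q$. Then
$$\mathcal E_\Phi(Q)=\lambda\int q_Q^2\,d\mu,\qquad\operatorname{Tr}\Sigma_qQ=\lambda\int q\,q_Q\,d\mu.$$
The first identity is where multiplicativity of the characters is used. Consider
$$J(q,Q)=\tfrac12\operatorname{Tr}\Sigma_qQ-\Psi^*(Q)-\tfrac\lambda4\int q^2d\mu=\tfrac14\mathcal E_\Phi(Q)-\Psi^*(Q)-\tfrac\lambda4\int(q-q_Q)^2d\mu.$$
By (A.7), $\max_QJ(q,Q)=\mathcal F_\lambda(q)$. Maximizing first in $q$ instead shows that $\max_q\mathcal F_\lambda=\mathsf F(\Phi)$. The two limits now follow from Proposition B.1 and (B.1). The same computation shows:

- If $Q$ maximizes in $\mathsf F(\Phi)$, then $q_Q$ maximizes $\mathcal F_\lambda$, and $Q$ attains (A.7) for $\Sigma=\Sigma_{q_Q}$.
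- If $q$ maximizes $\mathcal F_\lambda$, then $Q=\mathsf Q(\Sigma_q)$ maximizes in $\mathsf F(\Phi)$, and $q=q_Q=\mathsf{SE}(q)$.

Write $\mathsf f(\lambda)=\max_Q\{\frac\lambda4\int q_Q^2d\mu-\Psi^*(Q)\}$. This is a maximum of affine functions, hence convex. For $\lambda\notin\mathcal D$, all the affine functions attaining the maximum have slope $\mathsf f'(\lambda)$. Every maximizer $q$ therefore satisfies
$$\int q^2d\mu=4\,\mathsf f'(\lambda).\tag{C.1}$$

Let $q,q'$ be two maximizers. Since $q\vee q'-q'=q-q\wedge q'\ge0$, Lemma A.3(a) gives
$$\Psi(\Sigma_{q\vee q'})+\Psi(\Sigma_{q\wedge q'})\ge\Psi(\Sigma_q)+\Psi(\Sigma_{q'}).$$
Also $(q\vee q')^2+(q\wedge q')^2=q^2+q'^2$. Hence $q\vee q'$ and $q\wedge q'$ are both maximizers. By (C.1) they have the same norm, so $q=q'$ almost everywhere. ∎

### C.2 Proof of Theorem 3.4

Put $Q_\star=\mathsf Q(\Sigma_{q_\star})$. On the complex space $L^2(\nu)$, define the Hermitian forms
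$$B_N(f)=\|f\|^2-\mathrm{MMSE}_N(f),\qquad B_\star(f)=\|f\|^2-\mathrm{mmse}(f;q_\star).$$
For real $f$, viewed as the feature $f(x_1x_2)$, we have $B_\star(f)=\mathcal E_f(Q_\star)$.

*Step 1: an upper bound for each $f$.* Let $f$ be bounded and real. Append to $\mathbf Y$ a Gaussian array with features $\sqrt t f$. Each new entry is conditioned on at least $\mathbf Y$. By (A.4) and exchangeability, the free energy rises by at least $\frac t4B_N(f)-o(1)$.

Let $Q_t$ be a maximizer for $\mathsf F(\Phi\oplus\sqrt tf)$. Proposition B.1 gives
$$\limsup_NB_N(f)\le\tfrac4t\big(\mathsf F(\Phi\oplus\sqrt tf)-\mathsf F(\Phi)\big)\le\mathcal E_f(Q_t).$$
By upper semicontinuity, any limit point $Q$ of $Q_t$ as $t\downarrow0$ is a maximizer for $\mathsf F(\Phi)$. Appendix C.1 and (A.8) then give $q_Q=q_\star$ and $Q\le Q_\star$. Hence
$$\limsup_NB_N(f)\le B_\star(f).$$
By density, and by splitting into real and imaginary parts, this holds on all of $L^2(\nu)$. This is the first claim.

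*Step 2: a lower bound on the total.* Erase each entry of $\mathbf Y$ with probability $t$. The free energy then tends to $\mathsf f((1-t)\lambda)$. Condition on the erased set and restore its entries one by one. Each is conditioned on part of $\mathbf Y$, so (A.4) gives
$$\mathsf f(\lambda)-\mathsf f((1-t)\lambda)\le\frac{t\lambda}4\liminf_N\int B_N(\chi)\,d\mu.$$
Let $t\downarrow0$ and use (C.1). Since $B_\star(\chi)=\mathsf{SE}(q_\star)(\chi)^2$,
$$\liminf_N\int B_N(\chi)\,d\mu\ge\int q_\star^2\,d\mu=\int B_\star(\chi)\,d\mu.$$

*Step 3: conclusion.* The forms $B_N$ are uniformly bounded on a separable space. Every subsequence thus has a further subsequence converging pointwise to a form $B$. By Step 1, $B_\star-B$ is non-negative. By Step 2 and dominated convergence, it vanishes at $\mu$-almost every $\chi$.

The map $(\sigma,\theta)\mapsto\chi_{\sigma,\theta}\in L^2(\nu)$ is continuous, so $B_\star-B$ vanishes on $\operatorname{supp}\mu$. It also vanishes on constants. The null set of a bounded non-negative form is a closed subspace, so it contains $\mathcal S$. Hence $B_N\to B_\star$ on $\mathcal S$.

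Finally, the densities (3.3) have full support. Let $f$ be even and orthogonal to all $\chi_{0,\theta}$. The image of the finite measure $\bar f(w)|w|^\kappa\nu(dw)$ under $\log|w|$ has zero Fourier transform, so $f=0$ away from the origin. Orthogonality to constants handles the origin. If the odd characters are present too, the functions $\chi_{0,\theta}\pm\chi_{1,\theta}$ give the same argument on each half-line, for arbitrary $f$. ∎

### C.3 Proof of Corollary 3.5

Take a maximizer of the form $Q=\mathsf Q(\Sigma_q)$. The posterior of $x$ given $T_q$ is equivalent to $\pi$. Hence
$$|\mathbb E[\chi_{0,\theta}(x)\mid T_q]|<\mathbb E[|x|^\kappa\mid T_q]\quad\text{a.s.},$$
unless $|x|^{i\theta}$ is a.s. constant on $\{x\ne0\}$. That happens for only countably many $\theta$, which form a $\mu$-null set.

For $\Phi_0=\sqrt{\lambda\mu(\Xi)}\,|x_1x_2|^\kappa$, we thus have $\mathcal E_\Phi(Q)<\mathcal E_{\Phi_0}(Q)$, and so $\mathsf F(\Phi)<\mathsf F(\Phi_0)$. The two feature maps have the same norm, so (B.1) concludes. ∎

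## Appendix D. Proof of State Evolution (Theorem 3.6)

Put $\phi(u)=\sqrt\lambda\,(\chi(u))_\chi$ and $\varepsilon=\gamma\varepsilon_N$. Uniformly in $w=x_ix_j$,
$$\begin{aligned}N\,\mathbb E[S^a_{ij}\mid\mathbf x]&=\langle\phi(u_a),\phi(w)\rangle+o(1),\\ N\,\mathbb E[S^a_{ij}S^{b}_{ij}\mid\mathbf x]&=\langle\phi(u_a),\phi(u_{b})\rangle+o(1),\\ N\,\mathbb E[|S^a_{ij}|^3\mid\mathbf x]&=o(1).\end{aligned}\tag{D.1}$$
Indeed, Hypothesis 2.1(b) gives $\mathbb E_0[|L_{\varepsilon w}-1|;|L_{\varepsilon w}-1|>\tau]=o(1/N)$. The first line follows from $L_{\varepsilon w}=1+s_{\varepsilon w}+(L_{\varepsilon w}-2)_+$ and $\mathbb E_0s_{\varepsilon u}=-\mathbb E_0(L_{\varepsilon u}-2)_+$. For the other two, split on $\{|L_{\varepsilon w}-1|\le\tau\}$ and use $|S^a_{ij}|\le1$ and (A.3).

Below, $t$ and $|A|$ stay bounded as $N\to\infty$. Note that $h_j^{t,A}$ uses no entry of $\mathbf Y$ with an index in $A$.

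*Step 1: stability.* We claim that, for distinct $i,l\notin A$,
$$\mathbb E\big|h_i^{t,A}-h_i^{t,A\cup\{l\}}\big|^2\le C_t/N.\tag{D.2}$$
Condition on $\mathbf x$ and on all entries outside row $i$. For vectors $b_j$ measurable with respect to this conditioning, (D.1) gives
$$\mathbb E\Big|\sum_jS_{ij}\otimes b_j\Big|^2\le\frac CN\sum_j\mathbb E|b_j|^2.$$
The difference in (D.2) at step $t+1$ has this form. The vector $b_l$ is bounded, and for $j\neq l$,
$$b_j=\eta_t(h_j^{t,A\cup\{i\}})-\eta_t(h_j^{t,A\cup\{i,l\}}).$$
Since $\eta_t$ is Lipschitz, (D.2) follows by induction.

*Step 2: the Gaussian limit.* Define the law of $(x,H_t)$ recursively, starting from $H_0=0$. Let $(x',H')$ be an independent copy of $(x,H_t)$, and put
$$g_t(x)=\mathbb E[\phi(xx')\mid H']\in\mathcal H\otimes L^2(\mathrm{Law}(H')),\qquad H_{t+1}^{ab}=\langle\phi(u_a)\otimes\eta_t^b,\ g_t(x)+G\rangle.$$
We claim that $(x_1,h_1^{t,A})$ and $(x_2,h_2^{t,A})$ converge jointly to independent copies of $(x,H_t)$.

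Assume this at step $t$, and let $A'=A\cup\{1,2\}$. By exchangeability, the empirical law of $(x_j,h_j^{t,A'})_{j\notin A'}$ converges in probability to the law of $(x,H_t)$. It is independent of $(x_1,x_2)$. By (D.2), for $i=1,2$ we may replace $h_i^{t+1,A}$ by
$$\sum_{j\notin A'}S_{ij}\otimes\eta_t(h_j^{t,A'}).$$
Given $\mathbf x$ and the entries outside rows 1 and 2, these are two independent sums of independent vectors. By (D.1), their means and covariances converge to those of $H_{t+1}$ given $x=x_i$, and the sums of third moments vanish. Lyapunov's theorem proves the claim.

*Step 3: choice of the parameters.* Suppose $H_t$ is a Gaussian observation with operator $\Sigma$. Multiplicativity of the characters gives
$$\langle g_t(x),g_t(y)\rangle=\lambda\operatorname{Re}\int\chi(x)\overline{\chi(y)}\,q(\chi)\,d\mu,\qquad q=q_{\mathsf Q(\Sigma)}.$$
So $g_t$ has operator $\Sigma_q$.

The vector $H_{t+1}$ is equivalent to a Gaussian observation of the orthogonal projection of $g_t(x)$ onto the span of the $\phi(u_a)\otimes\eta_t^b$. Enlarge the points and denoisers along dense sequences. These projections then converge to $g_t$ in $L^2(\pi)$, so their operators converge to $\Sigma_q$ in trace norm.

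We have $\|\Sigma_q-\Sigma_{q'}\|_1\le\lambda m\int|q-q'|d\mu$. With Lemma A.3(b) and dominated convergence, this shows that $\Sigma\mapsto\Sigma_{q_{\mathsf Q(\Sigma)}}$ is continuous. By induction, the operator of $H_t$ can be made arbitrarily close to $\Sigma_{q_t}$.

The map $\mathsf{SE}$ is monotone and continuous, so $q_t$ increases to its least fixed point. We can therefore make the operator $\Sigma$ of $H_t$ arbitrarily close to $\Sigma_{q_{\rm alg}}$. The Bayes error for $f$ from two such observations is $\|f\|^2-\mathcal E_f(\mathsf Q(\Sigma))$, which is continuous in $\Sigma$. Approximate both $f$ and its Bayes estimator in $L^2$ by bounded Lipschitz functions, and apply Step 2. ∎

## Appendix E. Proof for Exponential-Power Noise (Theorem 3.2)

The likelihood ratio is $p(y-w)/p(y)$ for $k=1$, and $(p(y-w)+p(y+w))/(2p(y))$ for $k=2$. In the second case it is even in $y$, so in both cases we integrate against $p$ on $\mathbb R$.

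Let $M(y)=Ce^{C|y|^{\alpha/2}}$ with $C$ large. For $|w|\le1$,
$$|L_w(y)-1|\le\begin{cases}C|w|^\alpha,&|y|\le2|w|,\\ |w|^k|y|^{\alpha-k}M(y),&|y|>2|w|.\end{cases}\tag{E.1}$$
The first line is immediate. The second is Taylor's theorem, since $|p^{(j)}(z)|/p(y)\le|y|^{\alpha-j}M(y)$ for $1\le j\le3$ and $|z-y|\le\min(1,|y|/2)$. For $|w|\ge1$, data processing gives
$$D(P_w\|P_0)\le\mathbb E|Z+w|^\alpha-\mathbb E|Z|^\alpha\le C|w|^\alpha.\tag{E.2}$$

**The case $\alpha+\frac12<k$.** Let $\varepsilon=N^{-1/(2\alpha+1)}$. If $u_N\to u$, then for every $t$,
$$\varepsilon^{-\alpha}\big(L_{\varepsilon u_N}(\varepsilon t)-1\big)\to a_u(t).$$
Here $a_u(t)=|t|^\alpha-|t-u|^\alpha$ for $k=1$, and $a_u$ is the average of this expression over $\pm u$ for $k=2$.

After multiplication by $\sqrt{p(\varepsilon t)}$, (E.1) dominates the left side by $C\min(1,|t|^{\alpha-k})$, which lies in $L^2(\mathbb R)$. Substitute $y=\varepsilon t$. Dominated convergence gives both parts of (2.2), with the continuous kernel
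$$K(u,v)=c_\alpha\int_{\mathbb R} a_u(t)a_v(t)\,dt.$$
The bounds (E.1) and (E.2) also give $D(P_w\|P_0)\le C|w|^{2\kappa}$ for all $w$, and hence Hypothesis 2.2.

The functions $|w|^{-\kappa}(L_w-1)$ are bounded in $L^2(P_0)$. Since $k>\kappa$, they tend to zero in $L^2$ outside every neighbourhood of the origin. They therefore converge weakly to zero, which is the last claim of (a).

Away from $\xi=0$, the Fourier transform of $|t|^\alpha$ is $-2\Gamma(1+\alpha)\sin(\frac{\pi\alpha}2)|\xi|^{-1-\alpha}$. Since $a_u\in L^2$, Plancherel's theorem gives
$$K(u,v)=\frac{4c_\alpha}\pi\Gamma(1+\alpha)^2\sin^2\frac{\pi\alpha}2\int_0^\infty\frac{(1-\cos\xi u)(1-\cos\xi v)+\mathbf 1_{k=1}\sin\xi u\,\sin\xi v}{\xi^{1+2\kappa}}\,d\xi.$$
Put $b_0(\xi)=1-\cos\xi$ and $b_1(\xi)=\sin\xi$. For $z=\kappa+i\theta$ with $0<\kappa<2-\sigma$, the classical Mellin transforms are
$$\int_0^\infty b_\sigma(\xi u)\,\xi^{-1-z}d\xi=-\Gamma(-z)\cos\frac{\pi(z-\sigma)}2\ \chi_{\sigma,\theta}(u),$$
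with a removable singularity at $z=1$. Plancherel's theorem in the variable $\log\xi$ now gives (3.3).

For $\alpha=1$ and $k=2$, we have $c_1=\frac12$ and $a_u(t)=-(|u|-|t|)_+$. Moreover,
$$|\Gamma(-z)|^2=\frac{\pi}{(\theta^2+\frac14)(\theta^2+\frac94)\cosh\pi\theta},\qquad\Big|\cos\frac{\pi z}2\Big|^2=\frac{\cosh\pi\theta}2.$$
This gives (1.2).

**The case $\alpha+\frac12>k$.** The region $|y|\le2|w|$ contributes $O(|w|^{2\alpha+1})=o(w^{2k})$ to $\mathbb E_0(L_w-1)^2$. On its complement, (E.1) allows dominated convergence. Thus
$$\frac{L_w-1}{w^k}\to\frac{(-1)^kp^{(k)}}{k!\,p}\quad\text{in }L^2(P_0),$$
and the channel is smooth in the sense of Section 2.5. Again $D(P_w\|P_0)\le Cw^{2k}$, which gives Hypothesis 2.2.

**The case $\alpha+\frac12=k$.** Let $\varepsilon=(N\log N)^{-1/(2k)}$ and $|u|\le R$. Taking the Taylor expansion one order further gives, in $L^2(P_0)$,
$$L_{\varepsilon u}-1=\frac{(-\varepsilon u)^k}{k!}\,\frac{p^{(k)}}p\,\mathbf 1_{|y|>2R\varepsilon}+O(\varepsilon^k).$$
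Near zero, $(p^{(k)}/p)^2$ is asymptotic to a positive multiple of $1/|y|$. The first limit in (2.2) is therefore a positive multiple of $(uv)^k$.

For large $N$, the event $|L_{\varepsilon u}-1|>\tau$ forces $|y|>1$. That region contributes $O(N\varepsilon^{2k})=o(1)$, which gives the second limit in (2.2). Finally, (E.1) and (E.2) give $N\,D(P_{\varepsilon u}\|P_0)\le C|u|^{2k}$ for $|u|\ge1$, and hence Hypothesis 2.2. ∎
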